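# Quantifying Worst-Case Deployability under Rerouting & Tunneling via Vertex Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A profitable Internet architecture can go undeployed because too many ISPs must adopt it together. Ye, Xie, Lui and Calvert model this by a game in which ISPs share revenue by the Shapley value and the outcome maximizes a potential. The benefit-cost ratio that deployment requires is governed by a *degree of coordination*. We ask: *how small must this degree be in a well-connected network whose flows can reroute?* We consider undirected $\kappa$-vertex-connected networks of $n$ ISPs. Every path may be used, and deployers at most $h$ links apart can tunnel without loss of benefit. We prove that the worst-case degree of coordination is
$$\Theta\big(n^{1/(h\lceil\kappa/2\rceil)}\big),$$
with absolute constants. Without tunnels ($h=1$), it is linear for $\kappa=1,2$ and of order $\sqrt n$ for $\kappa=3,4$. The proof determines the order of the random vertex-failure rate that every $\kappa$-connected graph, and each fixed power of it, can withstand for fixed $\kappa$. The main difficulty is odd $\kappa$, which we handle with a structural lemma on minimum vertex cuts. We also show that short route lists or one-way links can destroy the gain.

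## I. Introduction

Many network upgrades earn nothing until every ISP along a route has installed them. Ye, Xie, Lui and Calvert [1] quantified the resulting obstacle. In their game, an architecture serving one flow over a fixed route of $L$ ISPs is deployed only if its benefit is at least $L$ times its cost. They call this threshold the degree of coordination, $\gamma$. They also show that alternative routes and tunnels can only relax their condition for deployment. They do not say how much relief a given amount of redundancy guarantees.

To illustrate, place an even number $n$ of ISPs on a cycle, with a flow between two opposite ISPs. With one route, $\gamma=n/2+1$. With both routes, the formula of Section III gives
$$\gamma=\Big(\frac{4}{n+2}-\frac1n\Big)^{-1}\approx \frac n3.$$
More generally, $\kappa$ routes of equal length reduce $\gamma$ by a factor of at most $1+\ln\kappa$. One might conclude that connectivity is nearly worthless. However, a network that offers $\kappa$ disjoint routes between *every* pair of ISPs also lets a flow change routes along the way.

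This paper studies two questions:

- *What benefit-cost ratio guarantees deployment on every $\kappa$-connected network?*
- *How do connectivity and tunneling interact?*

Our contributions are as follows.

- For undirected networks with unrestricted routing and lossless tunnels of reach $h$, we determine the worst-case degree of coordination up to an absolute constant, for all $n$, $\kappa$ and $h$ (Theorem 1). Its exponent is $1/(h\lceil\kappa/2\rceil)$. Raising the connectivity from an odd number to the next even number leaves this exponent unchanged.
- We turn this into matching conditions for full deployment and for no deployment at the potential maximizer (Corollary 1).
- We prove that deleting the vertices of a $\kappa$-connected graph independently with probability $\varepsilon$, while keeping one root, leaves at most $n(C\varepsilon)^{\lceil\kappa/2\rceil}$ components away from the root in expectation. For the $h$-th power of the graph the exponent is multiplied by $h$ (Theorem 2).
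- We examine three restrictions on routing: short route lists, one-way links and provider hierarchies (Section V).

Section II presents the model, and Section III analyzes its equilibrium. Section IV gives the main results, and Section V the extensions. Section VI discusses related work, and Section VII concludes. All proofs are in the appendix.

## II. System Model

### A. Network, Routes and Tunnels

The ISPs are the $n$ vertices of an undirected graph $G=(V,E)$. The graph is *$\kappa$-connected* if $n>\kappa$ and it stays connected after the removal of any set of fewer than $\kappa$ vertices.

Fix an integer *tunnel reach* $h\ge1$. Two deployers can exchange packets of the new architecture directly if they are at distance at most $h$. The power $G^h$ is the graph joining all pairs of vertices within this distance.

Each flow $f$ has two distinct endpoints and a benefit $\Delta_f\ge0$. A set $S$ of deployers *serves* $f$ if both endpoints lie in one component of the induced graph $G^h[S]$. We write $\chi_f(S)=1$ in that case and $\chi_f(S)=0$ otherwise.

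For $h=1$, this is the model of [1, Sec. IV-D] with full-path participation and with every path available. For $h>1$, it is a specific incremental deployment mechanism. Its benefit depends on the gaps between deployers, whereas in [1] it depends on their number.

### B. The Deployment Game

Every ISP decides whether to deploy, and ISP $i$ pays $c_i>0$ if it does. We write $c(S)=\sum_{i\in S}c_i$. The deployers share the value
$$\tilde v(S)=\sum_f\Delta_f\,\chi_f(S)+\ell(S),$$
where $\ell$ is any nondecreasing set function with $\ell(\emptyset)=0$.

The term $\ell$ represents old revenue taken from bypassed ISPs. For $h=1$, the bypass term of [1] has this form. It equals $\sum_{f,i}\rho_{i,f}\chi_f(S\setminus\{i\})$, where $\rho_{i,f}\ge0$ is the old revenue of $i$ from $f$.

As in [1], an ISP $i\in S$ gains $\varphi_i(S,\tilde v)-c_i$ relative to staying out. Here $\varphi$ is the Shapley value,
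$$\varphi_i(S,g)=\sum_{T\subseteq S\setminus\{i\}}\frac{|T|!\,(|S|-|T|-1)!}{|S|!}\,\big[g(T\cup\{i\})-g(T)\big].$$

## III. Equilibrium Analysis

### A. The Potential Function

Let $S_q$ be a random subset of $S$ that contains each element independently with probability $q$. For a set function $g$ with $g(\emptyset)=0$, put
$$\Pi_g(S)=\int_0^1\mathbb E\,g(S_q)\,\frac{dq}{q}.$$
This is the Hart–Mas-Colell potential [2], written through Owen's multilinear extension [3]. The next lemma is standard [2]–[4].

**Lemma 1.** *The deployment game has the exact potential*
$$\Phi(S)=\sum_f\Delta_fB_f(S)+\Pi_\ell(S)-c(S),\qquad B_f:=\Pi_{\chi_f}.$$

**Definition 1** ([1]). A *robust equilibrium* is a maximizer of $\Phi$.

Logit dynamics with a common, vanishing noise level select these outcomes [5]. The global-game justification in [1] needs supermodularity, which rerouting can violate. We therefore use the word "robust" only in the sense of Definition 1.

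**Definition 2.** The *degree of coordination* of a flow $f$ is $\gamma_f=1/B_f(V)$. That is,
$$\frac1{\gamma_f}=\int_0^1\Pr[V_q\text{ serves }f]\,\frac{dq}{q}.\tag{1}$$
Let $\Gamma(n,\kappa,h)$ be the largest $\gamma_f$ over all $\kappa$-connected networks of $n$ ISPs and all pairs of endpoints.

For a single route of $L$ ISPs, the probability in (1) is $q^L$. This gives $\gamma_f=L$, in agreement with [1]. We always have $\gamma_f\ge2$, because both endpoints must deploy.

### B. Conditions on Deployment

The numbers $\gamma_f$ are defined at full deployment, but they also constrain the maximizer of $\Phi$ over all sets. Write $f\ni i$ when $i$ is an endpoint of $f$, and put
$$b_i=\frac12\sum_{f\ni i}\frac{\Delta_f}{\gamma_f}.$$

**Proposition 1.**

1. *Every robust equilibrium $S$ satisfies $\sum_{f:\,\chi_f(S)=0}\Delta_f/\gamma_f\le c(V\setminus S)$.*
2. *If $b_i>c_i$ for all $i$, then $V$ is the unique robust equilibrium.*
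3. *If $\ell=0$ and $b_i<c_i$ for all $i$, then $\emptyset$ is the unique robust equilibrium.*

## IV. Worst-Case Deployability: Theoretical Analysis

From now on, let
$$r=\lceil\kappa/2\rceil,\qquad R=hr.$$

### A. Impact of Connectivity and Tunnel Reach

**Theorem 1.** *For all integers $n>\kappa\ge1$ and $h\ge1$,*
$$\tfrac18\,n^{1/R}\ \le\ \Gamma(n,\kappa,h)\ \le\ 8C\,n^{1/R},$$
*where $C=2^{19}$. If $\kappa=1$ or $\kappa$ is even, one may take $C=5$.*

We have not optimized the constants. The table lists the first orders of growth.

| | $\kappa=1,2$ | $\kappa=3,4$ | $\kappa=5,6$ |
|---|---|---|---|
| $h=1$ | $n$ | $n^{1/2}$ | $n^{1/3}$ |
| $h=2$ | $n^{1/2}$ | $n^{1/4}$ | $n^{1/6}$ |
| $h=3$ | $n^{1/3}$ | $n^{1/6}$ | $n^{1/9}$ |

**Corollary 1.** *Let $\beta=\sum_f\Delta_f/c(V)>0$ be the benefit-cost ratio.*

1. *On every $\kappa$-connected network, the flows left unserved in a robust equilibrium carry at most a fraction $8Cn^{1/R}/\beta$ of the total benefit.*
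2. *On every $\kappa$-connected network, full deployment is the unique robust equilibrium if $\frac12\sum_{f\ni i}\Delta_f>8Cn^{1/R}c_i$ for every $i$.*
3. *Let $\ell=0$. For all $n>\kappa$ and $h$, there is a $\kappa$-connected network with equal costs and rotationally symmetric flows on which nobody deploys in the robust equilibrium whenever $\beta<n^{1/R}/8$.*

### B. Reduction to Random Vertex Failures

By (1), we must find the rate of random non-deployment that a network can withstand. Fix a *root* $s$, which is always present. Let every other vertex be *absent* independently with probability $\varepsilon$. An *island* of a graph on $V$ is a component of its subgraph on the present vertices that does not contain $s$.

**Theorem 2.** *If $G$ is $\kappa$-connected, then for every root and every $\varepsilon\in[0,1]$, the expected number of islands of $G^h$ is at most $n(C\varepsilon)^{R}$.*

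**Remark.** If the root may fail too, the surviving graph is connected with probability at least $1-\varepsilon-n(C\varepsilon)^R$. For fixed $\kappa$ and $h$, the rate $\varepsilon=o(n^{-1/R})$ is therefore always safe. The networks in the proof of Theorem 1 show that this order is optimal. For example, every 3-connected graph withstands the rate $o(n^{-1/2})$.

We derive Theorem 2 from a general criterion. For a graph $H$ and a vertex set $F$, let $\partial_HF$ be the set of vertices outside $F$ with a neighbor in $F$. Call $F$ *remote* in $H$ if it is nonempty and $s\notin F\cup\partial_HF$.

**Definition 3.** An *$R$-certificate* for $(H,s)$ is a family $\mathcal A$ of $R$-element subsets of $V\setminus\{s\}$ with the following property. Whenever $F$ is remote and $|\partial_HF|<2R$, the set $\partial_HF$ contains two distinct members of $\mathcal A$.

**Lemma 2.** *Let $H$ be a graph on $n$ vertices and let $R\ge1$ be an integer. If $(H,s)$ has an $R$-certificate $\mathcal A$, then the expected number of islands of $H$ is at most $(n+|\mathcal A|)(5\varepsilon)^R$.*

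**Lemma 3.** *Let $G$ be $\kappa$-connected, let $s$ be any root, and let $R=h\lceil\kappa/2\rceil$. If $\kappa$ is even, the empty family is an $R$-certificate for $(G^h,s)$. If $\kappa\ge3$ is odd, there is an $R$-certificate with at most $2^{16R}n$ members.*

### C. Impact of Parity

Suppose absent vertices are restored one at a time. For $h=1$, each island has at least $\kappa$ boundary vertices, and a merger typically involves two components. This suggests the exponent $\kappa/2$. Theorem 2 rounds it up. Two cases show what this rounding involves.

**Case 1: A ring with a hub.** A wheel is 3-connected and has $\Theta(n^2)$ cuts of size three, each consisting of the hub and two rim vertices. Minimum cuts are thus too numerous to discard. However, each one contains two of the $n-1$ pairs {hub, rim vertex}. Lemma 3 says that every graph of odd connectivity at least three has such a short description of its minimum cuts.

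**Case 2: Tunnels across one legacy ISP.** Let $\kappa=3$ and $h=2$. The square of a 3-connected graph may be only 6-connected. An example is a long chain of triangles in which consecutive triangles are completely joined. General 6-connected networks can have $\gamma_f$ of order $n^{1/3}$, but Theorem 1 gives $O(n^{1/4})$ here. So the result for tunnels does not follow from the connectivity of $G^h$ alone.

## V. Extensions

In this section $h=1$ and the allowed routes are restricted. A flow is served when all ISPs on some allowed route deploy. Formula (1) and Proposition 1 apply unchanged.

### A. Short Route Lists

**Proposition 2.** *If a flow has $m\ge1$ allowed routes, each containing at least $L$ ISPs, then $\gamma_f\ge L/(1+\ln m)$.*

Fix $\kappa\ge3$. In the examples giving the lower bound of Theorem 1, every route has $\Omega(n)$ ISPs. Attaining $\gamma_f=O(n^{1/r})$ there requires $\exp(\Omega(n^{1-1/r}))$ allowed routes. A short list of backup paths cannot provide this gain.

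### B. One-Way Links

**Proposition 3.** *For all $\kappa\ge1$ and $L\ge2$, there is a strongly $\kappa$-connected directed network on $n=\kappa L$ ISPs in which some flow has*
$$\gamma_f\ge \frac{n}{\kappa(1+\ln\kappa)},$$
*even though every directed path is allowed.*

Theorem 1 therefore depends on the links being undirected.

### C. Provider Hierarchies

Suppose the customer-to-provider relation is acyclic, and every chain of such links has length at most $D$, where $D\ge1$. Suppose also that the ISPs without providers all peer with one another. A *valley-free* route climbs provider links, crosses at most one peering link, and then descends.

**Proposition 4.** *If every ISP that has a provider has at least $\kappa$ providers, and all valley-free routes are allowed, then every flow has $\gamma_f\le16D^{1/\kappa}$.*

## VI. Related Works

The deployment game and the degree of coordination come from [1]. That paper expresses the effect of alternative routes by inclusion–exclusion and compares it qualitatively with fixed routing. Goldberg and Liu [8] study seed selection when an adopter's utility depends on its component. Bachrach, Porat and Rosenschein [9] study reward sharing in vertex connectivity games.

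For *edge* failures, Lomonosov and Polesskii [10] bounded the reliability of a graph of given edge connectivity by that of a cycle; see also Karger [11]. Harris and Srinivasan [12] found a parity effect in that setting. If the edge connectivity $\lambda$ is odd, there are $O(n^{2\alpha\lambda/(\lambda+1)})$ cuts of size at most $\alpha\lambda$, and the exponent is optimal. Theirs is the closest precedent for the ceiling in Theorem 2. Their argument tracks the number of minimum cuts, which is linear for odd edge connectivity. Case 1 shows that this fails for vertex cuts.

For *vertex* failures, Censor-Hillel, Ghaffari, Giakkoupis, Haeupler and Kuhn [14], improving on [13], showed that a $\kappa$-connected graph stays connected with high probability when vertices are kept with probability $\Omega(\sqrt{\log n/\kappa})$. Christoph, Hunter and Sudakov [15] recently revisited that theorem by thinning and sprinkling. The hypothesis of [14] requires $\kappa=\Omega(\log n)$. For fixed $\kappa$, replacing vertices by cliques converts it into a safe failure rate $n^{-O(1/\kappa)}$, with an unspecified constant in the exponent. Theorem 2 gives the exact exponent.

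Several of our tools are borrowed. Counting components as they merge along paths with at most two inner vertices comes from [13], and the differentiation formula is that of Margulis and Russo [17]. The uncrossing of minimum vertex cuts is classical. Pettie and Yin [16] classify how such cuts cross, and their wheel configurations are the motivating case for Lemma 3. The extremal networks are Harary's [6], and the connectivity of graph powers is due to Hobbs [7]. To our knowledge, Lemma 2, the odd case of Lemma 3, and the resulting law for deployment are new.

## VII. Conclusion

With Shapley sharing, unrestricted routing on an undirected network, and lossless tunnels, the worst-case degree of coordination has order $n^{1/(h\lceil\kappa/2\rceil)}$. Without tunnels, connectivity three is the first level that guarantees sublinear growth. The tunnel reach and $\lceil\kappa/2\rceil$ multiply in the exponent. These are worst-case statements, and our constant for odd $\kappa$ is too large to give numerical predictions for a particular network. For that purpose, one can estimate (1) by sampling.

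## Appendix

### A. The Deployment Game

**Proof of Lemma 1.** Let $i\in S$ and $T=S\setminus\{i\}$. Then
$$\mathbb E\,g(S_q)-\mathbb E\,g(T_q)=q\,\mathbb E\big[g(T_q\cup\{i\})-g(T_q)\big].$$
Divide by $q$ and integrate, using $\int_0^1q^a(1-q)^b\,dq=a!\,b!/(a+b+1)!$. This gives $\Pi_g(S)-\Pi_g(T)=\varphi_i(S,g)$. Now take $g=\tilde v$. ∎

**Proof of Proposition 1.** The functions $B_f$ and $\Pi_\ell$ are nondecreasing, and $B_f(S)=0$ when $S$ does not serve $f$. Hence every set $S$ satisfies
$$\Phi(V)-\Phi(S)\ \ge\sum_{f:\,\chi_f(S)=0}\frac{\Delta_f}{\gamma_f}-c(V\setminus S).$$
This proves part 1.

A flow with an endpoint outside $S$ is unserved. The right side is therefore at least $\sum_{i\notin S}(b_i-c_i)$, which proves part 2.

If $\ell=0$, only flows with both endpoints in $S$ contribute to $\Phi(S)$, and each contributes at most $\Delta_f/\gamma_f$. So $\Phi(S)\le\sum_{i\in S}(b_i-c_i)$. Since $\Phi(\emptyset)=0$, part 3 follows. ∎

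### B. From Certificates to Island Counts

Let $Z$ be the random set of absent vertices. For any set function $g$, differentiating one coordinate at a time gives the Margulis–Russo formula
$$\varepsilon\frac{d}{d\varepsilon}\mathbb E\,g(Z)=\mathbb E\sum_{x\in Z}\big[g(Z)-g(Z\setminus\{x\})\big].\tag{2}$$

**Lemma 4.** *Let $\mathcal B$ be a family of distinct $R$-element subsets of $V\setminus\{s\}$, and let $Y$ be the number of its members contained in $Z$. Then*
$$\int_0^1\Pr[Y\ge2]\,\varepsilon^{-R-1}\,d\varepsilon\le|\mathcal B|.$$

**Proof.** Let $p(\varepsilon)=\Pr[Y\ge1]$, and apply (2) to the indicator of this event. When $Y\ge1$, the sum in (2) counts the vertices common to all members contained in $Z$. There are $R$ such vertices if $Y=1$, and at most $R-1$ if $Y\ge2$. Thus $\varepsilon p'\le Rp-\Pr[Y\ge2]$, that is,
$$\Pr[Y\ge2]\,\varepsilon^{-R-1}\le-\big(p\,\varepsilon^{-R}\big)'.$$
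Integrate, and use the union bound $0\le p\,\varepsilon^{-R}\le|\mathcal B|$. ∎

**Proof of Lemma 2.** In this proof, adjacency and boundaries refer to $H$. Let $\nu(\varepsilon)$ be the expected number of islands. Since $\nu\le n$ and $\nu$ is continuous, we may assume $0<\varepsilon\le1/2$.

Applying Definition 3 to a single vertex shows that
$$\text{every vertex other than }s\text{ and its neighbors has degree at least }R+1.\tag{3}$$

For $x\in Z$, let $d(x)$ be the number of components of $H-Z$ adjacent to $x$, including the component of the root. Restoring $x$ lowers the number of islands by $d(x)-1$. This also holds when $d(x)=0$. By (3), the expected number of absent vertices with $d(x)=0$ is at most $n\varepsilon^{R+2}$. So (2) gives
$$\mathbb E\sum_{x\in Z}(d(x)-1)^+\le\varepsilon\nu'+\tfrac12n\varepsilon^{R+1}.\tag{4}$$

*Step 1: Islands have many exits.* An *exit* of an island $K$ is a vertex of $\partial K$ that has a neighbor outside $K\cup\partial K$. Let $X_K\subseteq Z$ be the set of exits. The set $(K\cup\partial K)\setminus X_K$ is remote, and its boundary is exactly $X_K$.

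Call a vertex *marked* if it lies in two distinct members of $\mathcal A$ that are both contained in $Z$. Let $\mu$ be the number of marked vertices.

If $|X_K|<2R$, then $X_K$ contains two distinct members of $\mathcal A$. They share at least $2R-|X_K|$ vertices, all of which are marked. Hence every island satisfies
$$|X_K|+\#\{x\in X_K:\ x\text{ is marked}\}\ge2R.$$
A vertex $x$ is an exit of at most $d(x)\le2+(d(x)-2)^+$ islands. Summing over islands and taking expectations gives
$$2R\nu\le\mathbb E\sum_K|X_K|+2\,\mathbb E\mu+\mathbb E\sum_{x\in Z}(d(x)-2)^+.\tag{5}$$

*Step 2: Counting exits.* Let
$$J=\sum_{x\in Z:\ d(x)\ge2}d(x).$$
At most $J$ pairs $(K,x)$ have $x\in X_K$ and $d(x)\ge2$.

Now consider a pair with $x\in X_K$ and $d(x)=1$. Choose a neighbor $y$ of $x$ outside $K\cup\partial K$. All present neighbors of $x$ lie in $K$, so $y$ is absent. Restore $x$, and put $Z'=Z\setminus\{x\}$ and $K'=K\cup\{x\}$.

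Then $K'$ is an island for $Z'$, and $x$ is the only neighbor of $y$ in $K'$. So the map $(Z,K,x)\mapsto(Z',K',y)$ is injective. Moreover,
$$\Pr[Z]=\frac{\varepsilon}{1-\varepsilon}\Pr[Z'].$$

For a given $Z'$, at most $J(Z')$ image pairs $(K',y)$ have $d(y)\ge2$, with $d$ evaluated at $Z'$. In every other image pair, $x$ is the only present neighbor of $y$. Then $y$ determines $K'$, and $y$ is not adjacent to $s$.

If such a vertex $y$ has degree $k$, it is absent with exactly one present neighbor with probability $k(1-\varepsilon)\varepsilon^k$. By (3) and $\varepsilon\le1/2$,
$$\frac{\varepsilon}{1-\varepsilon}\,k(1-\varepsilon)\varepsilon^k=k\varepsilon^{k+1}\le(R+1)\varepsilon^{R+2}\le R\varepsilon^{R+1}.$$
Adding these contributions gives
$$\mathbb E\sum_K|X_K|\le\frac{\mathbb EJ}{1-\varepsilon}+Rn\varepsilon^{R+1}.\tag{6}$$

*Step 3: Integration.* We have
$$J+\sum_{x\in Z}(d(x)-2)^+=2\sum_{x\in Z}(d(x)-1)^+.$$
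Insert (6) into (5), multiply by $(1-\varepsilon)/2$, and use (4). This gives
$$R(1-\varepsilon)\nu\le\varepsilon\nu'+\mathbb E\mu+Rn\varepsilon^{R+1}.$$
Put $\psi(\varepsilon)=\nu(\varepsilon)\,\varepsilon^{-R}e^{R\varepsilon}$. On $(0,1/2]$, the last inequality yields
$$-\psi'\le e^{R/2}\big(\varepsilon^{-R-1}\,\mathbb E\mu+Rn\big).$$

Apply Lemma 4 to the members of $\mathcal A$ that contain a given vertex, and sum over all vertices. This gives
$$\int_0^1\varepsilon^{-R-1}\,\mathbb E\mu\,d\varepsilon\le R|\mathcal A|.$$
Since $\psi(1/2)\le n2^Re^{R/2}$, we conclude that
$$\nu(\varepsilon)\,\varepsilon^{-R}\le\psi(\varepsilon)\le e^{R/2}\big((2^R+R)n+R|\mathcal A|\big)\le5^R(n+|\mathcal A|).$$
The last step uses $2^R+R\le3^R$ and $3\sqrt e<5$. ∎

### C. Constructing the Certificates

In this subsection, $\partial$ and "remote" refer to $G$ unless stated otherwise. We write $\overline F=F\cup\partial F$.

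Every remote set $F$ has $|\partial F|\ge\kappa$, because $\partial F$ separates $F$ from $s$. Call a remote set *tight* if equality holds.

The function $|\partial F|=|\overline F|-|F|$ is submodular, since $|\overline F|$ is a coverage function. Hence the union and the intersection of two intersecting tight sets are tight. In particular, a nonempty set $Q$ that lies in some tight set lies in a unique smallest one, which we denote by $\langle Q\rangle$.

Let $F$ be a tight set with $G[F]$ connected. For $u\in F$, define tight subsets of $F$ by
$$M_0(u)=\langle\{u\}\rangle,\qquad M_{i+1}(u)=\big\langle\,\overline{M_i(u)}\cap F\,\big\rangle.$$
These sets increase with $i$. The set $M_{i+1}(u)$ is determined by $M_i(u)$ and a subset of its $\kappa$ boundary vertices. Therefore
$$\text{over all choices of }F\text{ and }u,\text{ at most }2^{4\kappa}n\text{ sets arise as }M_4(u).\tag{7}$$

Put $Q(u)=\partial M_3(u)\setminus F$. This set is contained in $\partial M_4(u)\cap\partial F$. The next lemma shows that one of these sets contains at least half of $\partial F$.

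**Lemma 5.** *Let $F$ be a connected tight set, and let $T_0\subseteq F$ be tight with $F\not\subseteq\overline{T_0}$. Then some $u\in F$ satisfies $|Q(u)|\ge r$ and $Q(u)\not\subseteq\overline{T_0}$.*

**Proof.** Choose a maximal tight set $T$ with $T_0\subseteq T\subseteq F$ and $F\not\subseteq\overline T$. Since $F$ is connected, it contains a path $u,y,z$ with $u\in T$, $y\in\partial T$ and $z\notin\overline T$.

Let $M=M_2(u)$, which contains $u$, $y$ and $z$. The set $T'=T\cup M$ is tight and strictly larger than $T$. By maximality,
$$F\subseteq\overline{T'}.\tag{8}$$

Let $P=\partial M\setminus T$, a subset of $\partial T'$. The set $\partial T'$ is the disjoint union of $\partial T\setminus M$ and $\partial M\setminus\overline T$. Since $|\partial T'|=|\partial T|$ and $y\in M\cap\partial T$, we get
$$|\partial M\setminus\overline T|=|M\cap\partial T|\ge1.$$
Hence $|P|\ge|M\cap\partial T|$, and $P\not\subseteq\overline T$.

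The set $M\setminus\overline T$ contains $z$, so it is remote. It has no neighbor in $T$, so its boundary lies in $(M\cap\partial T)\cup P$. Therefore
$$\kappa\le|M\cap\partial T|+|P|\le2|P|,$$
which gives $|P|\ge r$.

It remains to pass from $P$ to the boundary of $F$. Put
$$W=P\cap F,\qquad W'=\partial W\setminus\overline{T'}.$$
The set $T'\cup W\subseteq F$ is remote. Its boundary is $(\partial T'\setminus W)\cup W'$, which has $\kappa-|W|+|W'|$ elements. So $|W'|\ge|W|$.

By (8), $W'$ is disjoint from $F$. Also $M\cup W\subseteq M_3(u)$. Thus $Q(u)$ contains the two disjoint sets $P\setminus W$ and $W'$, and $|Q(u)|\ge|P|\ge r$.

Finally, if $W\ne\emptyset$, then $W'$ is nonempty and lies outside $\overline T$. If $W=\emptyset$, then $Q(u)$ contains $P$, which has a vertex outside $\overline T$. Since $\overline{T_0}\subseteq\overline T$, both cases give $Q(u)\not\subseteq\overline{T_0}$. ∎

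**Lemma 6.** *Let $\kappa\ge2$, and let $F$ be a connected tight set. There are $u,u'\in F$, possibly equal, and distinct $r$-element sets*
$$A\subseteq\partial M_4(u)\cap\partial F,\qquad A'\subseteq\partial M_4(u')\cap\partial F.$$

**Proof.** If $M_4(u)=F$ for some $u$, take $u'=u$ and two distinct $r$-element subsets of $\partial F$. These exist because $\kappa>r$.

Otherwise, $F\not\subseteq\overline{M_3(u)}$ for every $u\in F$. Apply Lemma 5 with $T_0=M_3(u_0)$, for an arbitrary $u_0\in F$. This gives $u$ with $|Q(u)|\ge r$.

Apply Lemma 5 again with $T_0=M_3(u)$. This gives $u'$ such that $|Q(u')|\ge r$ and $Q(u')$ has a vertex outside $Q(u)$. Choose $A\subseteq Q(u)$, and choose $A'\subseteq Q(u')$ to contain that vertex. ∎

**Proof of Lemma 3.** Let $F_0$ be remote in $G^h$, so that $\operatorname{dist}_G(s,F_0)>h$. Let $X=\partial_{G^h}F_0$, and let $F_j$ be the set of vertices within distance $j$ of $F_0$.

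The sets $F_0,\dots,F_{h-1}$ are remote in $G$, and $X$ is the disjoint union of their boundaries. Thus $|X|\ge h\kappa$. For even $\kappa$ this says $|X|\ge2R$, so the empty family is a certificate.

Now let $\kappa=2r-1\ge3$. Fix an order on $V$. For each vertex $w$ other than $s$ and its neighbors, use Menger's theorem to fix $\kappa$ internally disjoint paths from $w$ to $s$. These choices do not depend on $F_0$.

Suppose $|X|<2R=h(\kappa+1)$. We construct two distinct $R$-element subsets of $X$, and then count the possible outputs of the construction.

*Step 1: A tight layer.* Some $F_j$ with $0\le j\le h-1$ is tight. Let $F$ be a component of $G[F_j]$. Then $\partial F\subseteq\partial F_j$, so $F$ is tight and $\partial F=\partial F_j$.

The set $F$ meets $F_0$, because a shortest path from a vertex of $F$ to $F_0$ stays inside $F_j$. Also $F\setminus F_0\subseteq X$, so $|F\setminus F_0|<2R$.

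Lemma 6 supplies two pairs $(M_4(u),A)$ and $(M_4(u'),A')$. We treat each pair in the same way, and describe the first.

*Step 2: Finding a vertex of $F_0$.* Start from $M=M_4(u)$. While $|M|<2R$ and $M\ne F$, take the first vertex $y\in\partial M$ not yet queried, and ask whether $y\in F$. If the answer is yes, replace $M$ by $\langle M\cup\{y\}\rangle$.

An unqueried vertex always exists. Indeed, the connected set $F$ meets $\partial M$, and every vertex of $F$ queried earlier now lies in $M$.

There are at most $2R-1$ positive answers. There are at most $\kappa\le2R-1$ negative answers, since these concern distinct vertices of $\partial F$. The final set $M$ is determined by $M_4(u)$ and the string of answers. Given $M_4(u)$, it therefore has at most $2^{4R}$ possible values.

At the end, $M=F$ or $|M|\ge2R$. In either case, one of the first $\min(|M|,2R)$ vertices of $M$ lies in $F_0$. Call it $w$.

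*Step 3: Extending $A$ along paths.* Each of the $\kappa$ fixed paths from $w$ to $s$ meets $\partial F_j$, which has $\kappa$ elements. So each path meets it exactly once, and each of its vertices lies on exactly one path. Before its meeting point, a path stays in $F_j$. After that point, it stays outside $\overline{F_j}$.

For $a\in A$, consider the path through $a$. Take the $j$ vertices just before $a$, the vertex $a$ itself, and the $h-1-j$ vertices just after it.

We have $\operatorname{dist}(a,F_0)=j+1$, and the distance to $F_0$ changes by at most one at each step. Since $w$ has distance $0$ and $s$ has distance greater than $h$, these $h$ vertices exist and are internal to the path. Those before $a$ have distance between $1$ and $j$. Those after $a$ have distance between $j+2$ and $h$. All of them therefore lie in $X$.

Let $\Lambda(w,A,j)$ be the union of these $r$ disjoint segments. It is an $R$-element subset of $X$, and
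$$\Lambda(w,A,j)\cap\partial F_j=A.$$
Since $A\ne A'$, the two pairs from Step 1 produce distinct subsets of $X$.

*Step 4: Counting.* Let $\mathcal A$ consist of all sets produced in this way as $F_0$ varies. It is an $R$-certificate by construction. Each member is determined by:

- the set $M_4(u)$, with at most $2^{4\kappa}n$ choices by (7);
- the subset $A$ of its boundary, with at most $2^\kappa$ choices;
- the answers in Step 2, with at most $2^{4R}$ choices;
- the position of $w$ and the index $j$, with at most $2Rh\le2^{2R}$ choices.

Since $\kappa\le2R$, we obtain $|\mathcal A|\le2^{5\kappa+6R}n\le2^{16R}n$. ∎

### D. The Main Theorems

**Proof of Theorem 2.** For even $\kappa$, Lemmas 2 and 3 give the bound $n(5\varepsilon)^R$. For odd $\kappa\ge3$, they give
$$(1+2^{16R})\,n\,(5\varepsilon)^R\le n(2^{19}\varepsilon)^R.$$

For $\kappa=1$, fix a breadth-first search tree rooted at $s$. In each island choose a vertex closest to $s$. Its distance from $s$ exceeds $h$, and its $h$ nearest ancestors are all absent. The expected number of such vertices is at most $n\varepsilon^h=n\varepsilon^R$. ∎

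**Proof of Theorem 1.** *Upper bound.* Let $f$ have endpoints $s$ and $t$, and write $\varepsilon=1-q$. The integrand in (1) is the probability that $f$ is served, conditioned on $s$ being present. Under this condition, $f$ is served whenever $t$ is present and there is no island. By Theorem 2, the integrand is at least
$$1-\varepsilon-n(C\varepsilon)^R.$$
This is at least $1/2$ for $\varepsilon\le n^{-1/R}/(4C)$. Hence $1/\gamma_f\ge n^{-1/R}/(8C)$.

*Lower bound.* Let $G$ have vertex set $\mathbb Z_n$, with edges between vertices at cyclic distance at most $r$. This graph is $\min(2r,n-1)$-connected [6], and hence $\kappa$-connected. In $G^h$, two vertices are adjacent exactly when their cyclic distance is at most $R$. Let $f$ join $0$ to $\lfloor n/2\rfloor$.

If $n<8R$, then $n^{1/R}\le8$, and the bound follows from $\gamma_f\ge2$.

If $n\ge8R$, the interior of each of the two arcs between the endpoints contains
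$$m=\Big\lfloor\frac{\lfloor n/2\rfloor-1}{R}\Big\rfloor\ge\frac{n}{4R}$$
disjoint blocks of $R$ consecutive vertices. If each arc contains a completely absent block, then $f$ is not served. Therefore
$$\Pr[V_q\text{ serves }f]\le2q^2(1-\varepsilon^R)^m.$$
Substituting in (1),
$$\frac1{\gamma_f}\le2\int_0^\infty e^{-m\varepsilon^R}d\varepsilon=2m^{-1/R}\int_0^\infty x^{1/R}e^{-x}\,dx\le2m^{-1/R},$$
where the last step is Jensen's inequality. Since $(4R)^{1/R}\le4$, we get $\gamma_f\ge n^{1/R}/8$. ∎

**Proof of Corollary 1.** Parts 1 and 2 follow from Proposition 1 and the upper bound of Theorem 1.

For part 3, use the network on $\mathbb Z_n$ above. Give every ISP cost $c$. For each $i$, create a flow from $i$ to $i+\lfloor n/2\rfloor$ with benefit $\beta c$. Each ISP is an endpoint of two flows, and all flows have the same $\gamma_f\ge n^{1/R}/8$. So $b_i=\beta c/\gamma_f<c$ for every $i$, and part 3 of Proposition 1 applies. ∎

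### E. Restricted Routing

**Proof of Proposition 2.** By (1) and the union bound,
$$\frac1{\gamma_f}\le\int_0^1\min(1,mq^L)\,\frac{dq}{q}=\frac{1+\ln m}{L}.\qquad∎$$

**Proof of Proposition 3.** Take $\kappa$ disjoint directed paths with $L$ vertices each. Call their first vertices *heads* and their last vertices *tails*. Add an arc from every vertex to every other vertex that is a head, and from every tail to every other vertex.

After fewer than $\kappa$ vertices are deleted, one path is intact. Every remaining vertex reaches its head, and its tail reaches every remaining vertex. So the network is strongly $\kappa$-connected.

Let $f$ go from a head to a tail. On any route, consider the first tail visited and the last head visited before it. Between them the route uses no added arc, so it contains one of the $\kappa$ original paths. Thus $\Pr[V_q\text{ serves }f]\le\min(1,\kappa q^L)$, and the calculation in Proposition 2 applies. ∎

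**Proof of Proposition 4.** Order the ISPs so that providers come after their customers. Starting from a present endpoint, inspect $\kappa$ of its providers in increasing order, and move to the first one found present. Repeat until an ISP without providers is reached.

Every ISP inspected so far comes no later than the current one in the order. The providers of the current ISP are therefore uninspected, and each step fails with conditional probability $\varepsilon^\kappa$. There are at most $D$ steps.

Suppose both endpoints are present and both climbs succeed. If the climbs meet, they contain a route that goes up and then down. Otherwise, a peering link joins their last vertices. In both cases $f$ has a valley-free route of present ISPs. Hence
$$\Pr[V_q\text{ serves }f]\ge(1-\varepsilon)^2-2D\varepsilon^\kappa.$$
This is at least $1/2$ for $\varepsilon\le D^{-1/\kappa}/8$. By (1), $1/\gamma_f\ge D^{-1/\kappa}/16$. ∎
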